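\documentclass[reqno,12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\pui}[2]{#1\{\!\{#2\}\!\}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lie}{Lie}

\begin{document}
\title[Obstructions to elementary eigenvalue densities]{Obstructions to elementary eigenvalue densities for non-Hermitian perturbations of higher rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H$ be an $n\times n$ matrix from the GOE, the GUE or a nonsingular real Wishart ensemble. Let $\Gamma$ be a fixed non-scalar Hermitian matrix, real if $H$ is real, whose largest eigenvalue multiplicity is $m$. We prove that the joint eigenvalue density of $(I+i\Gamma)H$ is piecewise elementary if and only if $m=n-1$. In particular it is never so when $2\le\rank\Gamma\le n-2$. For real $H$ and $4\le m\le n-2$, it cannot even be built from solutions of linear differential equations of order less than $2^{m-1}$. The results for real $H$ hold for $H+i\Gamma$ as well.
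\end{abstract}
\maketitle

\section{Introduction}

Let $H$ be a Hermitian random matrix of size $n$ and let $\Gamma$ be a deterministic Hermitian matrix. For $\Gamma\ge0$, the eigenvalues of
\begin{equation}\label{add}
H+i\Gamma
\end{equation}
model the resonances of a chaotic system with $\rank\Gamma$ open channels, see the review \cite{FS}. If $\rank\Gamma=1$ and $H$ is Gaussian or Wishart, their joint density is a product of elementary factors \cite{Koz,SZ,Ull}. Alpan and Kozhan \cite{AK} found equally simple rank one formulas for the model
\begin{equation}\label{mult}
(I+i\Gamma)H
\end{equation}
of O'Rourke and Wood \cite{OW}.

Less is known in higher rank. Fyodorov and Khoruzhenko \cite{FK} computed the joint density of \eqref{add} for the GUE, and it is piecewise elementary. For the GOE the limiting one-point function is in \cite{SFT}. The joint density for Gaussian complex symmetric matrices, where $\Gamma$ is random and of full rank, was recently related to Calogero scattering states \cite{XCR}. Alpan and Kozhan \cite[Sect.~1]{AK} ask whether the joint densities of \eqref{add} and \eqref{mult} are elementary when $\rank\Gamma\ge2$.

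Our main result is that their formulas for the GOE, the GUE and the nonsingular real Wishart ensemble have no elementary extension to any fixed $\Gamma$ with $2\le\rank\Gamma\le n-2$. For real matrices (Theorem~\ref{real}) the obstruction applies to both models, and to every law of $H$ with a positive analytic density on the positive definite cone. It is also quantitative: if $2\le\rank\Gamma\le n-4$, a formula must use linear differential equations of order at least $2^{n-\rank\Gamma-1}$. For the GUE (Theorem~\ref{gue}) the obstruction is specific to \eqref{mult}. Corollary~\ref{class} lists exactly which $\Gamma$ give an elementary density. We do not treat random $\Gamma$, singular Wishart matrices or the symplectic ensembles.

In the real case we magnify a corner of the support and compute the monodromy of the density there. Monodromy is a classical obstruction to closed formulas \cite{Kho,Vas}, and the idea of grading formulas by the order of the equations they use comes from Singer \cite{Sin}. For the GUE we triangularize the matrix, as in \cite{FK}, and find an incomplete Bessel function inside the density.

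\section{Densities and closed forms}

\subsection{Eigenvalue configurations}

Throughout, $\Gamma$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_n$, not all equal, and $m$ is their largest multiplicity. Put $B=I+i\Gamma$ and $\theta_j=\arctan\gamma_j$.

The columns of a unitary matrix $U$ define a complete flag in $\C^n$. Let $\Gamma_k$ be the upper left $k\times k$ corner of $U^*\Gamma U$, and let $\theta^{(k)}_1\ge\dots\ge\theta^{(k)}_k$ be the arctangents of its eigenvalues. Put $d_k=\det(I+i\Gamma_k)/\det(I+i\Gamma_{k-1})$. Gaussian elimination in $U^*BU$ gives a unique upper triangular $R$ with $R_{kk}=|d_k|^{-1/2}$ such that
\[
T=X^*BX,\qquad X=UR,
\]
is upper triangular. Its diagonal entries are $d_k/|d_k|=e^{i\phi_k}$. Since $X^*X=(T+T^*)/2$, the columns of $X$ satisfy $\|x_k\|^2=\cos\phi_k$, and we take $|\phi_k|<\pi/2$. Then
\begin{equation}\label{rows}
\phi_1+\dots+\phi_k=\theta^{(k)}_1+\dots+\theta^{(k)}_k .
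\end{equation}
Indeed, this holds modulo $2\pi$, and both sides tend continuously to $0$ as $\Gamma$ is scaled to $0$. The matrices $x_kx_k^*$ depend only on the flag.

\begin{lemma}\label{flag}
Let $H$ be Hermitian. Then $HB$ preserves the flag of $U$ if and only if $H=\sum_kr_kx_kx_k^*$ with $r\in\R^n$. In this case the eigenvalues of $HB$ along the flag are $z_k=r_ke^{i\phi_k}$.
\end{lemma}

\begin{proof}
We have $X^{-1}HBX=(X^{-1}H(X^*)^{-1})T$. This is upper triangular exactly when the Hermitian matrix in parentheses is upper triangular, that is, real diagonal.
\end{proof}

The matrices $HB$ and $BH$ are similar. Thus the eigenvalues of \eqref{mult} satisfy $\sum\phi_j=\sum\theta_j$, which extends the sum rule in \cite[Lemma~2.3]{AK}. Those of \eqref{add} satisfy $\sum\Im z_j=\tr\Gamma$. By the \emph{joint density} $\rho$ we mean the density of the randomly ordered eigenvalues on the relevant hypersurface. We use the coordinates $(r,\phi)$ for \eqref{mult} and $(\Re z,\Im z)$ for \eqref{add}.

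In both models the map from $H$ to the spectrum is proper. For \eqref{mult} the lemma gives $\|H\|\le\sum|z_j|$, and for \eqref{add} we have $\tr H^2=\Re\sum z_j^2+\tr\Gamma^2$.

\subsection{Functions of order $d$}

We identify real-analytic functions with their holomorphic extensions. Let $d\ge1$. A function of $w=(w_1,w_2,\dots)$ has \emph{order at most $d$} near a point if it belongs to the last member of a tower
\[
\C(w)=K_0\subset K_1\subset\dots\subset K_\ell
\]
of fields of meromorphic functions near that point, where $K_{j+1}$ is generated over $K_j$ by one of the following:
\begin{itemize}
\item[(i)] an algebraic element;
\item[(ii)] an element whose partial derivatives lie in $K_j$;
\item[(iii)] the entries of a vector $y$ of length at most $d$ with $\partial y/\partial w_k=A_ky$ for all $k$, the $A_k$ being matrices over $K_j$.
\end{itemize}

Functions of order at most $1$ are called \emph{Liouvillian}. They include all elementary functions, the error function and polylogarithms. Order $2$ also allows Airy, Bessel and Gauss hypergeometric functions with constant parameters, applied to functions already built. Definite integration with parameters is not among the operations. We call a function \emph{piecewise elementary} if it is elementary near almost every point.

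The classes are preserved by Liouvillian changes of coordinates, away from a proper analytic subset, so Cartesian coordinates would serve as well as $(r,\phi)$. They are also preserved when some variables are fixed at values outside a proper analytic subset, because a tower involves only finitely many denominators.

We use the Picard--Vessiot correspondence \cite[Ch.~1]{PS} in the following standard way, cf.~\cite{Sin}.

\begin{lemma}\label{galois}
Let $K$ be $\C(s)$ or the field of meromorphic functions on a planar domain. Let $f(s)$ be a germ of order at most $d$ that satisfies a homogeneous linear differential equation over $K$, and let $G$ be the Galois group of its minimal equation. If a simple Lie algebra $\mathfrak s$ is a quotient of a subalgebra of $\Lie G$, then $\mathfrak s$ embeds in $\mathfrak{gl}_d$.
\end{lemma}

\begin{proof}
By Levi's theorem we may assume $\mathfrak s\subset\Lie G$. Suppose that it does not embed in $\mathfrak{gl}_d$. Working with germs at a generic point, adjoin $K$ to the tower and enlarge every step to a Picard--Vessiot extension. The group of each step is finite, or is contained in $(\C,+)$ or in $GL_d$.

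Let $G_j\subset G$ be the group of the equation over $K_j$. Then $G_{j+1}$ is normal in $G_j$, and $G_j/G_{j+1}$ is a quotient of the group of $K_{j+1}/K_j$. By Levi's theorem again, every homomorphism $\mathfrak s\to\Lie(G_j/G_{j+1})$ vanishes. Hence $\mathfrak s\subset\Lie G_\ell$, and so $\mathfrak sf=0$. The same holds for all $G$-conjugates of $\mathfrak s$. Thus $\mathfrak s$ annihilates the span of $Gf$, which by minimality is the whole solution space. This is a contradiction.
\end{proof}

\section{Real symmetric ensembles}

\subsection{Perturbations of arbitrary rank}

The next theorem is proved in Section~\ref{ss:proof}.

\begin{theorem}\label{real}
Let $\Gamma$ be a fixed real symmetric matrix with $m\le n-2$. Let $H$ be a real symmetric random matrix with a density $W$ that is positive and real-analytic on the positive definite cone. For each of the models \eqref{add} and \eqref{mult} there is a nonempty open set $\mathcal U$ of eigenvalue configurations on which $\rho$ exists and is real-analytic, and such that:
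\begin{itemize}
\item[(a)] $\rho$ is not Liouvillian near any point of $\mathcal U$;
\item[(b)] if $m\ge4$ and $\rho$ has order at most $d$ near a point of $\mathcal U$, then $d\ge2^{m-1}$.
\end{itemize}
\end{theorem}

\begin{remarks}
1. If $2\le\rank\Gamma\le n-2$, then $n-\rank\Gamma\le m\le n-2$. For rank two and $n\ge6$, part (b) gives $d\ge2^{n-3}$. So no finite list of functions of one variable, each satisfying a linear differential equation with polynomial coefficients, suffices to express the rank two densities for all $n$.

2. We assume neither that $\Gamma\ge0$ nor that $W$ is orthogonally invariant.
\end{remarks}

\subsection{A model integral and its monodromy}

Let $\delta\in\{0,1\}$ with $m+\delta\ge2$, and put $\mu=(m+\delta)/2-1$. Let $a_j=2^{j-1}$, and for $J\subset[m]=\{1,\dots,m\}$ let $s_J=\sum_{j\in J}a_j$. These $2^m$ numbers are distinct. With $v$ uniform on the unit sphere of $\R^{m+\delta}$, and with principal branches, define
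\[
h_J(s)=\mathbb E\prod_{j\in[m]\setminus J}\Big(1-\frac{(s-s_J)v_j^2}{a_j}\Big)^{-1/2}\prod_{j\in J}\Big(1+\frac{(s-s_J)v_j^2}{a_j}\Big)^{-1/2}
\]
and $g_J(s)=(s-s_J)^\mu h_J(s)$. The function $h_J$ is holomorphic off the real line and near $s_J$, and $h_J(s_J)=1$. It is a Lauricella function, and the computation below is an explicit case of the Sebastiani--Thom principle \cite{ST}.

\begin{lemma}\label{model}
The function $g_\emptyset$ continues along all paths in $\C\setminus\{s_J\}_{J\subset[m]}$, and its branches span a finite-dimensional space $\Lambda$. The monodromy representation $\Lambda$ has an irreducible quotient $V$ such that the Lie algebra of the Zariski closure of the monodromy group in $GL(V)$ contains a simple algebra $\mathfrak s$. If $m\ge4$, then $\mathfrak s$ can be chosen not to embed in $\mathfrak{gl}_d$ for any $d<2^{m-1}$.
\end{lemma}

\begin{proof}
\emph{Continuation.} Consider the locally integrable functions
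\[
f_j^\pm(t)=1_{t>0}\,t^{-1/2}(1-t/a_j\mp i0)^{-1/2},\qquad k_j(t)=1_{t>a_j}\,(t-a_j)^{-1/2}(t/a_j)^{-1/2}.
\]
They satisfy $f_j^+=f_j^-+2ik_j$. The vector $(v_j^2)$ has the Dirichlet distribution with all parameters $1/2$. Hence on each non-real ray from $s_J$ the function $g_J$ is a convolution of $m+\delta$ factors. As the ray turns to the positive direction these factors converge in $L^1_{\rm loc}$, because $|1-te^{i\psi}/a_j|\ge|1-t/a_j|$. It follows that $1_{x>s_J}\,g_J(x\pm i0)$ equals a constant independent of $J$ times the convolution of the $f_j^\pm$ with $j\notin J$, the $k_j$ with $j\in J$, and, if $\delta=1$, the function $1_{t>0}\,t^{-1/2}$. Expanding the convolution we obtain
\begin{equation}\label{right}
g_I(x+i0)=\sum_{J\supset I,\ s_J<x}(2i)^{|J\setminus I|}g_J(x-i0),\qquad x>s_I.
\end{equation}
The symmetry $h_J(s)=h_{[m]\setminus J}(s_{[m]}-s)$ and complex conjugation turn this into
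\begin{equation}\label{left}
g_I(x+i0)=e^{2\pi i\mu}\sum_{J\subset I,\ s_J>x}(-2i)^{|I\setminus J|}g_J(x-i0),\qquad x<s_I.
\end{equation}
These are identities between distributional boundary values. By Morera's theorem they give the analytic continuation across every real point other than the $s_J$. They are triangular, so they can be inverted.

Therefore the span $\Lambda$ of the $g_J$ in the upper half-plane is a monodromy representation. Compare the continuations just to the left and just to the right of $s_J$. The loop around $s_J$ acts by $M_Jg_I=g_I-c_{IJ}g_J$, where
\begin{equation}\label{cij}
c_{IJ}=\begin{cases}
(2i)^{|J\setminus I|},&I\subsetneq J,\\
1-e^{2\pi i\mu},&I=J,\\
-e^{2\pi i\mu}(-2i)^{|I\setminus J|},&I\supsetneq J,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
The $M_J$ generate the monodromy group.

\emph{The quotient.} Let $\Lambda_0$ be the space of vectors fixed by all $M_J$, and put $V=\Lambda/\Lambda_0$. A subrepresentation not contained in $\Lambda_0$ contains some $g_J$. By \eqref{cij} it then contains $g_\emptyset$, and hence every $g_I$. So $V$ is irreducible and $g_\emptyset$ generates $\Lambda$. A vector $\sum t_Ig_I$ lies in $\Lambda_0$ exactly when $\sum_It_Ic_{IJ}=0$ for all $J$, whence $\dim V=\rank(c_{IJ})$. The submatrix $(c_{I,J\cup\{m\}})_{I,J\subset[m-1]}$ is triangular with nonzero diagonal. Thus $\dim V\ge2^{m-1}$. No row or column of $(c_{IJ})$ vanishes, so each $M_J$ is a pseudo-reflection of $V$, that is, $M_J-1$ has rank one.

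\emph{A unipotent element.} If $\mu$ is an integer, each $M_J$ is unipotent and nontrivial on $V$. Otherwise $m\ge2$ and the $M_J$ are involutions. Take $I=\emptyset$ and $J=\{1\}$, so that $c_{IJ}c_{JI}=4$, and regard the symbols $g_L$ as independent. Then $M_IM_J$ is the identity modulo the plane spanned by $g_I,g_J$. On this plane it has determinant $1$ and trace $c_{IJ}c_{JI}-2=2$. So it is unipotent. It is nontrivial on $V$, because $M_J$ fixes the class of $g_{\{2\}}$ and $M_I$ does not.

\emph{The Lie algebra.} The Zariski closure of the monodromy group acts irreducibly on $V$, so it is reductive. As it contains a nontrivial unipotent, its derived Lie algebra $\mathfrak g$ is semisimple and nonzero. This proves the existence of $\mathfrak s$.

Choose an irreducible $\mathfrak g$-submodule $V'$ of dimension at least $2$. It meets the fixed hyperplane of $M_J$, so the irreducible submodules $V'$ and $M_JV'$ intersect nontrivially and must coincide. Hence $V'=V$. A semisimple subalgebra of $\mathfrak{gl}(V)$ that acts irreducibly and is normalized by a pseudo-reflection is $\mathfrak{sl}(V)$, $\mathfrak{so}(V)$ or $\mathfrak{sp}(V)$; see \cite[Thm.~1.4]{Katz} and \cite{BH}. If $m\ge4$, then $\dim V\ge8$. In that range each of these algebras is simple and has no nontrivial representation of dimension less than $\dim V$, and we take $\mathfrak s=\mathfrak g$.
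\end{proof}

\subsection{The density near a corner of the support}

After an orthogonal change of basis, $\Gamma=\diag(\gamma_j)$. Put $Z(z)=zI-i\Gamma$ for \eqref{add} and $Z(z)=zB^{-1}$ for \eqref{mult}. The eigenvalues are the zeros of $\det(Z(z)-H)$. Fix distinct positive numbers $\lambda_j$. The eigenvalues for $H=\diag(\lambda_j)$ are $z_j^0=\lambda_j+i\gamma_j$ and $z^0_j=(1+i\gamma_j)\lambda_j$, respectively. Near $z^0$ define real coordinates $(u,\eta)$ by
\[
Z(z_j)_{jj}=u_j-i\eta_j\ \text{ for \eqref{add}},\qquad Z(z_j)_{jj}=u_je^{-i\eta_j}\ \text{ for \eqref{mult}}.
\]
They are affine functions of the earlier coordinates, and $\sum\eta_j=0$. Let $Y=(y_{jk})$ range over the real symmetric matrices with $y_{jk}=0$ whenever $\gamma_j=\gamma_k$. Write $y_j=(y_{jk})_{k\ne j}$.

\begin{lemma}\label{corner}
Near $z^0$, the eigenvalue distribution is the image of a measure $w(u,Y)\,du\,dY$ on a neighborhood of $(\lambda,0)$ under a map $(u,Y)\mapsto(u,\eta)$ of the form
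\begin{equation}\label{eta}
\eta_j=y_j^TC_j(u,Y)\,y_j,\qquad C_j(\lambda,0)=\diag\Big(\frac{\gamma_j-\gamma_k}{|z_j^0-z_k^0|^2}\Big)_{k\ne j}.
\end{equation}
Here $w>0$ and the real matrices $C_j$ are real-analytic. The neighborhood of $(\lambda,0)$ can be taken arbitrarily small.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the group of orthogonal matrices commuting with $\Gamma$. Suppose that $H$ produces the spectrum $z^0$. If $\gamma_j=\gamma_1$, then $\Im Z(z_j^0)$ is positive semidefinite, and its kernel is the top eigenspace of $\Gamma$. A solution of $Hv=Z(z^0_j)v$ has $v^*\Im Z(z^0_j)v=0$. It therefore lies in that eigenspace and satisfies $Hv=\lambda_jv$. These vectors span the eigenspace, which thus reduces $H$. Repeating the argument on its complement, we see that $H$ is $\mathcal K$-conjugate to $\diag(\lambda_j)$. By properness, spectra near $z^0$ come only from matrices near this orbit.

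Diagonalize the diagonal blocks of such a matrix, writing $H=O(\diag(h)+Y)O^T$ with $O\in\mathcal K$ and $h$ near $\lambda$. By Weyl's integration formula we may give $(h,Y)$ a density proportional to
\[
\prod_{j<k,\ \gamma_j=\gamma_k}|h_j-h_k|\int_{\mathcal K}W\big(O(\diag(h)+Y)O^T\big)\,dO .
\]
This is positive and analytic near $(\lambda,0)$. The eigenvalues are simple, hence analytic in $(h,Y)$, and $u=h$ when $Y=0$. So $(u,Y)$ are analytic coordinates.

By the Schur complement formula, $Z(z_j)_{jj}=h_j+y_j^TS_j^{-1}y_j$, where $S_j$ is the matrix $Z(z_j)-\diag(h)-Y$ with row and column $j$ removed. At $(\lambda,0)$ it is diagonal, with entries $z_j^0-z_k^0$ for \eqref{add} and $(z_j^0-z_k^0)/(1+i\gamma_k)$ for \eqref{mult}. Taking imaginary parts gives \eqref{eta}, with $C_j=-\Im S_j^{-1}$ and $C_j=-\frac{\eta_j}{u_j\sin\eta_j}\Im S_j^{-1}$, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{real}}\label{ss:proof}

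\emph{Step 1: scaling.} Let $\mathcal C_0$ be the set of indices of an eigenvalue of $\Gamma$ of multiplicity $m$. Since $m\le n-2$, it is contained in a set $\mathcal C=\mathcal C_0\cup\{p,q\}$ of $m+2$ consecutive indices. We label the two new indices so that $p$ is an endpoint of $\mathcal C$. Put $\sigma=1$ if $p$ and $q$ are on the same side of $\mathcal C_0$, and $\sigma=-1$ otherwise. Put $\delta=0$ if $\gamma_p=\gamma_q$, and $\delta=1$ otherwise. The maximality of $m$ gives $m+\delta\ge2$.

Let $\omega_j=1$ for $j\in\mathcal C$. Give the other indices distinct integer weights $\omega_j>1$ that increase away from $\mathcal C$ on each side. For $\eps>0$ substitute
\[
y_{jk}=\eps^{\max(\omega_j,\omega_k)}\frac{|z_j^0-z_k^0|}{|\gamma_j-\gamma_k|^{1/2}}\,\xi_{jk}\quad(\gamma_j\ne\gamma_k),\qquad\eta_j=\pm\eps^{2\omega_j}\alpha_j\quad(j\ne q),
\]
and set $\xi_{jk}=0$ if $\gamma_j=\gamma_k$. Then \eqref{eta} becomes $\alpha=Q^{\eps,u}(\xi)$. The measure becomes a constant depending on $\eps$ times $w^{\eps,u}(\xi)\,du\,d\xi$, where $w^{0,\lambda}=1$. For $\xi$ in any fixed complex ball, $Q^{\eps,u}$ and $w^{\eps,u}$ are holomorphic in $(\eps,u,\xi)$ when $(\eps,u)$ is near $(0,\lambda)$.

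For $j\notin\mathcal C$, all indices of smaller weight lie on one side of $j$. So with suitable signs $\pm$, the map $Q=Q^{0,\lambda}$ is
\begin{equation}\label{Q}
\begin{gathered}
Q_j=\sum_{k:\ \omega_k<\omega_j}\xi_{jk}^2\quad(j\notin\mathcal C),\qquad
Q_j=\xi_{jq}^2+\sigma\xi_{jp}^2\quad(j\in\mathcal C_0),\\
Q_p=\xi_{pq}^2+\sum_{j\in\mathcal C_0}\xi_{jp}^2 .
\end{gathered}
\end{equation}

For bounded $\alpha$, the real solutions of $Q^{\eps,u}(\xi)=\alpha$ in the neighborhood of Lemma~\ref{corner} stay bounded as $\eps\to0$. Indeed, \eqref{eta} gives $\sum\gamma_j\eta_j\ge c\|Y\|^2$ there, so $Y=O(\eps)$. This bounds $\xi_{jk}$ for $j,k\in\mathcal C$. For $j\notin\mathcal C$ the form $C_j$ is uniformly definite on the variables $y_{jk}$ with $\omega_k<\omega_j$ and $\gamma_k\neq\gamma_j$. Hence
\[
c\sum_{k:\ \omega_k<\omega_j}y_{jk}^2\le|\eta_j|+C\sum_{k:\ \omega_k>\omega_j}y_{jk}^2 .
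\]
By downward induction on $\omega_j$, the right side is $O(\eps^{2\omega_j})$.

\emph{Step 2: the limit.} Write $\alpha=(\alpha',s)$ with $s=\alpha_p$. Let $\alpha'_0$ have the entries $a_1,\dots,a_m$ on $\mathcal C_0$ and $1$ outside $\mathcal C$. For $0<s<1$ the real fiber $Q=(\alpha'_0,s)$ is compact, and $Q$ is a submersion along it. Let $\tau=(\eps,u,\alpha')$ be real and near $\tau_0=(0,\lambda,\alpha'_0)$. By Step 1 and the implicit function theorem, the whole real fiber $Q^{\eps,u}=(\alpha',s)$ is a small deformation of this one. For $\eps>0$, the density $\rho$ therefore equals, up to a factor depending only on $\eps$, the analytic function
\begin{equation}\label{F}
F_\tau(s)=\int_{\{\xi\text{ real}:\ Q^{\eps,u}(\xi)=(\alpha',s)\}}w^{\eps,u}\,\frac{d\xi}{dQ^{\eps,u}} .
\end{equation}
Here $d\xi/dQ^{\eps,u}$ is the Gelfand--Leray form, which also orients the fiber.

At $\tau_0$, the equations with $j\notin\mathcal C$ define spheres in separate variables and contribute a constant. Integrating out each $\xi_{jq}$, $j\in\mathcal C_0$, gives a factor $(\alpha_j-\sigma\xi_{jp}^2)^{-1/2}$. The remaining $m+\delta$ variables lie on a sphere of radius $\sqrt s$. Thus
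\begin{equation}\label{limit}
F_{\tau_0}(s)=c\,s^\mu h_\emptyset(\sigma s),\qquad c>0,
\end{equation}
which is a nonzero multiple of a branch of $g_\emptyset(\sigma s)$.

\emph{Step 3: the monodromy persists.} Let $\mathcal X_s$ be the complex fiber $Q=(\alpha_0',s)$. By \eqref{Q}, the union of these fibers is a product of smooth affine quadrics and, if $\delta=1$, a line. A regular function on a smooth complex variety is a submersion and a locally trivial fibration over the complement of a finite set $\Sigma$ \cite[Cor.~5.1]{Ver}. Apply this to $s$, and include the points $\sigma s_J$ in $\Sigma$. Fix $s_0\in(0,1)\setminus\Sigma$. Let $D\ni s_0$ be a large disc with small closed discs around the points of $\Sigma$ removed, so that $\Pi=\pi_1(D,s_0)=\pi_1(\C\setminus\Sigma,s_0)$. The middle homology of $\mathcal X_{s_0}$ with complex coefficients is a finite-dimensional $\Pi$-module. Let $\mathcal H$ be the submodule generated by the class of the real fiber.

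Cover $\overline D$ by finitely many discs with closures in $\C\setminus\Sigma$. Over each, choose continuous families of cycles that represent a basis of the homology. On the overlaps, choose chains that realize the linear relations between these bases. All the cycles and chains lie in one compact set, on which $Q$ is a submersion. For $\tau$ near $\tau_0$, the implicit function theorem moves them along the normals into the complex fibers of $Q^{\eps,u}$. It carries the real fiber to the real fiber.

The form in \eqref{F} is holomorphic of top degree on the fibers. So it is closed, and its integrals over continuous families of cycles are holomorphic in $s$ \cite[Ch.~10]{AGV}. Integration therefore defines a $\Pi$-equivariant linear map $\mathcal I_\tau$ from $\mathcal H$ to the holomorphic functions on the universal cover of $D$. It depends continuously on $\tau$, and its image is the span of the branches of $F_\tau$.

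By \eqref{limit}, the module $V$ of Lemma~\ref{model} is a composition factor of $\mathcal I_{\tau_0}(\mathcal H)$. Let $\mathcal H'$ be the smallest submodule for which $V$ is not a composition factor of $\mathcal H/\mathcal H'$. It exists because this property is preserved by intersections. Then $V$ is a composition factor of $\mathcal I_\tau(\mathcal H)$ if and only if $\mathcal I_\tau(\mathcal H')\ne0$. This is an open condition on $\tau$, so it holds for all $\tau$ near $\tau_0$.

\emph{Step 4: conclusion.} For such $\tau$, the Wronskian construction gives a linear equation with coefficients meromorphic on $D$ whose solution space is $\mathcal I_\tau(\mathcal H)$. It is the minimal equation of $F_\tau$, and its Galois group contains the Zariski closure of the monodromy group. So the algebra $\mathfrak s$ of Lemma~\ref{model} is a subquotient of its Lie algebra. By Lemma~\ref{galois}, no germ of $F_\tau$ is Liouvillian, and for $m\ge4$ none has order at most $2^{m-1}-1$.

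Fix a small $\eps>0$, and let $\mathcal U$ be a small box around $(\lambda,\alpha_0',s_0)$ in the coordinates $(u,\alpha',s)$. If $\rho$ had order at most $d$ near a point of $\mathcal U$, then so would $F_\tau$ for generic nearby $(u,\alpha')$. This proves (a) and (b). \qed

\section{Unitary ensembles}

\subsection{Multiplicative perturbation of $\mathrm{GUE}_n$}

The additive model is elementary for the GUE in every rank \cite{FK}. The multiplicative model behaves differently.

\begin{theorem}\label{gue}
Let $H$ be complex Hermitian with density proportional to $e^{-\tr H^2/2}$, and let $\Gamma$ be a fixed Hermitian matrix with $m\le n-2$. Then there is no nonempty open set on which the joint eigenvalue density of \eqref{mult} agrees almost everywhere with a nonzero Liouvillian function.
\end{theorem}

The density turns out to be entire in $r$, so monodromy in these variables gives no information. The proof, in Section~\ref{ss:gue}, instead sends all but two eigenvalues to zero.

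\subsection{Jacobians}

Define a finite measure on complete flags by
\[
d\nu=\prod_{k=1}^{n-1}|\det(I+i\Gamma_k)|^{-2}\,dU,
\]
where $dU$ is the unitarily invariant measure.

\begin{lemma}\label{jac}
In the parametrization of Lemma~\ref{flag}, Lebesgue measure on Hermitian matrices is $dH=c_\Gamma\prod_{j<k}|z_j-z_k|^2\,dr\,d\nu$.
\end{lemma}

\begin{proof}
Put $\Omega=X^{-1}dX$ and regard $r$ as a diagonal matrix. Then
\begin{equation}\label{dH}
X^{-1}dH\,(X^*)^{-1}=dr+\Omega r+r\Omega^*,
\end{equation}
and $|\det X|^2=|\det B|^{-1}$ is constant. For $j>k$, write $\equiv$ for equality modulo the forms $(U^*dU)_{j'k'}$ with $j'-k'>j-k$. From $\Omega=R^{-1}(U^*dU)R+R^{-1}dR$ we get
\[
\Omega_{jk}\equiv|d_j/d_k|^{1/2}(U^*dU)_{jk}.
\]
The matrix $dT=\Omega^*T+T\Omega$ is upper triangular. By downward induction on $j-k$ this gives $\overline{\Omega_{kj}}\equiv-e^{i(\phi_j-\phi_k)}\Omega_{jk}$. So the $(j,k)$ entry of \eqref{dH} is $\equiv e^{-i\phi_k}(z_k-z_j)\Omega_{jk}$. The diagonal entries are $dr_j$ plus forms on the flag manifold. The Jacobian matrix is thus block triangular, with determinant proportional to $\prod_{j>k}|z_j-z_k|^2|d_j/d_k|$. Finally,
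\[
\prod_{j>k}|d_j/d_k|=|\det B|^{n-1}\prod_{k<n}|\det(I+i\Gamma_k)|^{-2}.\qedhere
\]
\end{proof}

Let $\mathcal P$ be the polytope of interlacing arrays $(\theta_j^{(k)})$ with top row $\theta^{(n)}=\theta$. Each entry lies in $[\theta_{j+n-k},\theta_j]$. Call it \emph{free} if this interval is not a point. The free entries are affine coordinates on $\mathcal P$: if $\theta_j^{(k)}$ is the mean of $\theta_j,\dots,\theta_{j+n-k}$, then every inequality involving a free entry is strict.

\begin{lemma}\label{gt}
Under $\nu$, the array $(\theta_j^{(k)})$ is uniformly distributed on $\mathcal P$.
\end{lemma}

\begin{proof}
If the $\gamma_j$ are distinct, the eigenvalues $\gamma_j^{(k)}=\tan\theta_j^{(k)}$ of the corners are uniform on the interlacing polytope under $dU$ \cite{Bar}. The same holds for the free entries when there are multiplicities. To see this, split each multiple eigenvalue slightly. The non-free entries then form small interlacing arrays under the clusters. Their volume, given the free entries, is at most the product of the volumes of these small polytopes. It eventually equals that product at each interior value of the free entries. Dominated convergence gives the claim, since the law of the corners is continuous in $\Gamma$.

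Now $d\nu/dU=\prod_{k<n}\prod_j(1+(\gamma_j^{(k)})^2)^{-1}$, and $d\gamma/(1+\gamma^2)=d\theta$.
\end{proof}

For almost every $H$ the spectrum of $HB$ is simple, and each ordering of it corresponds to exactly one invariant flag. By \eqref{rows} and Lemma~\ref{gt}, the vector $\phi$ has a piecewise polynomial density $v_\Gamma$ under $\nu$. Let $\mathbb E_\phi$ be the conditional expectation given $\phi$. If $H$ has density $W$, then Lemma~\ref{jac} gives
\begin{equation}\label{rho}
\rho(r,\phi)=c\,v_\Gamma(\phi)\prod_{j<k}|z_j-z_k|^2\;\mathbb E_\phi W\Big(\sum_kr_kx_kx_k^*\Big).
\end{equation}

\subsection{Two lemmas on Liouvillian functions}

A formula may degenerate on a line along which the function itself is regular. The first lemma deals with this. Its expansion in a generator of the tower follows an idea of Srinivasan \cite{Sri}.

\begin{lemma}\label{special}
If $F(\eps,t)$ is entire and is Liouvillian near some point, then $F(0,t)$ is Liouvillian near some point.
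\end{lemma}

\begin{proof}
We use only the derivation $'=\partial_t$. Call a pair $k\subset E$ of algebraically closed differential fields \emph{closed} if every $z\in E$ with $z'-az\in k$ for some $a\in k$ lies in $k$. Let $\pui Ex$ be the algebraically closed field of formal Puiseux series, with $x'=cx$ or $x'=cx^2$ for some $c\in k$.

If $k\subset E$ is closed, then so is $\pui kx\subset\pui Ex$. Indeed, suppose that $a$ and $z'-az$ lie in $\pui kx$ and that $z$ does not. After subtracting initial terms, $z=z_bx^b+\cdots$ with $z_b\notin k$. If $a$ has negative valuation, the lowest coefficient of $z'-az$ is $z_b$ times a nonzero element of $k$, which is impossible. Otherwise the coefficient of $x^b$ is $z_b'-\tilde az_b$ with $\tilde a\in k$, which contradicts closedness.

Let $\mathcal M$ be the algebraic closure of the field of meromorphic functions of $t\in\C$. Let $\mathcal L\supset\C(t)$ be the smallest subfield for which $\mathcal L\subset\mathcal M$ is closed. Each element of $\mathcal L$ arises from finitely many algebraic and first order linear equations, so it is Liouvillian near a generic point.

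Let $K_0\subset\dots\subset K_\ell$ be a Liouvillian tower containing $F$, and let $E_0\subset\overline{K_\ell}$ be the algebraic closure of $\C(\eps,t,F,F',\dots)$. Taylor expansion in $\eps$ extends to a differential embedding $E_0\to\pui{\mathcal M}\eps$, with $\eps'=0$. Let $k_0$ be the preimage of $\pui{\mathcal L}\eps$. Then $k_0\subset E_0$ is closed and $K_0\subset k_0$.

We construct closed pairs $k_j\subset E_j$ in $\overline{K_\ell}$ with $K_j\subset k_j$, $E_0\subset E_j$ and $k_j\cap E_0=k_0$. Let $y$ generate $K_{j+1}$ over $K_j$. If $y\in E_j$, then $y\in k_j$ and we keep the same pair. Otherwise $y$ is transcendental over $E_j$, and $y'$ or $y'/y$ lies in $k_j$. Put $x=1/y$, embed $E_{j+1}=\overline{E_j(y)}$ in $\pui{E_j}x$, and let $k_{j+1}$ be the preimage of $\pui{k_j}x$. This pair has the required properties.

At the end, $F\in k_\ell\cap E_0=k_0$. Hence $F(0,t)\in\mathcal L$.
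\end{proof}

\begin{lemma}\label{bessel}
Let $P$ be a piecewise polynomial probability density on $[0,\pi]$. Then $g(t)=\int P(s)e^{t\cos s}\,ds$ is not Liouvillian near any point.
\end{lemma}

\begin{proof}
The Bessel operator $\mathcal B=(t\partial_t)^2-t^2$ satisfies $\mathcal Be^{t\cos s}=-\partial_s^2e^{t\cos s}$. Integration by parts shows that $\mathcal B^kg$ is an exponential polynomial for large $k$. So $g$ has a minimal equation $Lg=0$ over $\C(t)$, and we may write $L=\sum c_{ab}t^a\partial_t^b$.

Now $g$ is the Laplace transform of the compactly supported function $f(v)=P(\arccos v)(1-v^2)^{-1/2}$. Hence $\widehat Lf=0$ in the sense of distributions, where $\widehat L=\sum c_{ab}(-\partial_v)^av^b$. On some interval, $P$ equals a nonzero polynomial $P_0$. In the variable $s$, with $v=\cos s$, we get $\widehat L(P_0(s)/\sin s)=0$. This identity continues to complex $s$, and $\widehat L$ has $2\pi$-periodic coefficients. Taking differences with step $2\pi$ gives $\widehat L(1/\sin s)=0$. Therefore $L$ annihilates
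\[
I_0(t)=\frac1{2\pi i}\oint_{|v|=2}\frac{e^{tv}\,dv}{\sqrt{v^2-1}} .
\]
The equation $\mathcal By=0$ has Galois group $SL_2(\C)$ over $\C(t)$ \cite{Kol}. In particular $\mathcal B$ is the minimal operator of $I_0$, so it is a right factor of $L$. Thus the Galois group of $L$ maps onto $SL_2(\C)$, and Lemma~\ref{galois} with $d=1$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{gue}}\label{ss:gue}

Since $\|x_k\|\le1$, the function
\[
\Phi_\phi(r)=\mathbb E_\phi\exp\Big(-\frac12\sum_{j,k}r_jr_k|x_j^*x_k|^2\Big)
\]
is entire in $r$. Suppose that the theorem fails. By \eqref{rho} and Fubini's theorem, $\Phi_\phi$ is Liouvillian near some point for all $\phi$ in a set of positive measure on which $v_\Gamma>0$. Put $t=r_1$ and $\eps=r_3$, and fix generic values of $r_2\ne0$ and of the ratios $r_j/r_3$, $j\ge4$. Lemma~\ref{special} shows that $\Phi_\phi(t,r_2,0,\dots,0)$ is Liouvillian in $t$.

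Let $s=\theta_1^{(2)}-\theta_2^{(2)}$. The Gram determinant of $x_1,x_2$ is
\[
R_{11}^2R_{22}^2=|\det(I+i\Gamma_2)|^{-1}=\cos\theta_1^{(2)}\cos\theta_2^{(2)}.
\]
Together with \eqref{rows} and $\|x_k\|^2=\cos\phi_k$, this gives $2|x_1^*x_2|^2=\cos(\phi_1-\phi_2)-\cos s$. Consequently $\Phi_\phi(t,r_2,0,\dots,0)$ is the exponential of a polynomial in $t$ times
\[
\mathbb E_\phi\exp\big(\tfrac12r_2t\cos s\big).
\]

The hypothesis $m\le n-2$ says that $\theta_1>\theta_{n-1}$ and $\theta_2>\theta_n$. So both entries of the row $\theta^{(2)}$ are free. For almost every $\phi$ with $v_\Gamma(\phi)>0$, the variable $s$ is therefore a non-constant affine function on the slice of $\mathcal P$ defined by \eqref{rows}. By Lemma~\ref{gt} its conditional law has a piecewise polynomial density on $[0,\pi]$. This contradicts Lemma~\ref{bessel}. \qed

\section{Perturbations of the classical ensembles}

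\subsection{Gaussian and Wishart ensembles}

We normalize the ensembles as in \cite{AK}. Thus $\mathrm{LOE}_{(N,n)}$ and $\mathrm{LUE}_{(N,n)}$ consist of the matrices $A^*A$, where $A$ is a real or complex Gaussian $N\times n$ matrix.

\begin{corollary}\label{class}
Let $N\ge n$, and let $\Gamma$ be a fixed non-scalar Hermitian matrix, real in the orthogonal cases.
\begin{itemize}
\item[(a)] For $\mathrm{GOE}_n$, $\mathrm{LOE}_{(N,n)}$ and $\mathrm{GUE}_n$, the joint density of \eqref{mult} is piecewise elementary if and only if $\Gamma$ is a scalar matrix plus a matrix of rank one.
\item[(b)] For $\mathrm{GOE}_n$ and $\mathrm{LOE}_{(N,n)}$, the same criterion holds for \eqref{add}.
\item[(c)] For $\mathrm{LUE}_{(N,n)}$, the joint density of \eqref{mult} is piecewise elementary for every $\Gamma$.
\end{itemize}
\end{corollary}

\begin{proof}
The condition in (a) means $m=n-1$. Its necessity in (a) and (b) follows from Theorems~\ref{real} and~\ref{gue}. Sufficiency in (b) reduces to the rank one formulas of \cite{Koz} by a shift and, if needed, complex conjugation.

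For sufficiency in (a) we follow \cite{AK}. By invariance we may assume $B=b(I+\kappa e_1e_1^*)$ with $\kappa\notin\R$. Let $p$ and $q$ be the characteristic polynomials of $H$ and of $H$ with its first row and column removed. Linearity in the first row gives
\[
\det(z-b^{-1}BH)=p(z)+\kappa\,(p(z)-zq(z)).
\]
As $\kappa$ is not real, the eigenvalues determine the real polynomials $p$ and $q$. So the $2n-1$ parameters of the spectral measure of $H$ at $e_1$, which are given by the poles and residues of $q/p$, are algebraic functions of $(\Re z,\Im z)$. They have an elementary joint density \cite{DE}, and a change of variables gives an elementary $\rho$.

For (c), Lemma~\ref{flag} gives $\tr H=\sum\Re z_j$ and $\det H=|\det B|^{-1}\prod r_j$. Moreover $H>0$ exactly when all $r_j>0$. On that set \eqref{rho} becomes
\[
\rho=c\,v_\Gamma(\phi)\prod_jr_j^{N-n}e^{-\Re z_j/2}\prod_{j<k}|z_j-z_k|^2,
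\]
and $\rho$ vanishes elsewhere.
\end{proof}

Part (c) shows that Theorem~\ref{gue}, unlike Theorem~\ref{real}, cannot be extended to all densities that are positive and analytic on the positive definite cone.

\subsection{Chiral Gaussian ensembles}

The nonzero eigenvalues of
\[
\begin{pmatrix}0&(I+i\Gamma)A^*\\A&0\end{pmatrix}
\]
are the square roots, with both signs, of those of $(I+i\Gamma)A^*A$ \cite[Sect.~4.4]{AK}. This is an algebraic change of coordinates. Hence, for $N\ge n$, the conclusions of Theorem~\ref{real} and Corollary~\ref{class}(a) hold for the chiral orthogonal ensemble, and that of Corollary~\ref{class}(c) holds for the chiral unitary ensemble.

\begin{thebibliography}{99}

\bibitem{AK} G.~Alpan, R.~Kozhan: \emph{Multiplicative non-Hermitian perturbations of classical $\beta$-ensembles}, arXiv:2308.06627 (2023)

\bibitem{AGV} V.~I.~Arnold, S.~M.~Gusein-Zade, A.~N.~Varchenko: \emph{Singularities of differentiable maps, Vol.~II}, Birkh\"auser, Boston (1988)

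\bibitem{Bar} Yu.~Baryshnikov: \emph{GUEs and queues}, Probab. Theory Related Fields \textbf{119}, 256--274 (2001)

\bibitem{BH} F.~Beukers, G.~Heckman: \emph{Monodromy for the hypergeometric function ${}_nF_{n-1}$}, Invent. Math. \textbf{95}, 325--354 (1989)

\bibitem{DE} I.~Dumitriu, A.~Edelman: \emph{Matrix models for beta ensembles}, J. Math. Phys. \textbf{43}, 5830--5847 (2002)

\bibitem{FK} Y.~V.~Fyodorov, B.~A.~Khoruzhenko: \emph{Systematic analytical approach to correlation functions of resonances in quantum chaotic scattering}, Phys. Rev. Lett. \textbf{83}, 65--68 (1999)

\bibitem{FS} Y.~V.~Fyodorov, D.~V.~Savin: \emph{Random matrix theory for chaotic wave scattering and transport}, arXiv:2606.10957 (2026)

\bibitem{Katz} N.~M.~Katz: \emph{Exponential sums and differential equations}, Ann. of Math. Stud. 124, Princeton University Press (1990)

\bibitem{Kho} A.~Khovanskii: \emph{Topological Galois theory}, Springer, Heidelberg (2014)

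\bibitem{Kol} E.~R.~Kolchin: \emph{Algebraic groups and algebraic dependence}, Amer. J. Math. \textbf{90}, 1151--1164 (1968)

\bibitem{Koz} R.~Kozhan: \emph{Rank one non-Hermitian perturbations of Hermitian $\beta$-ensembles of random matrices}, J. Stat. Phys. \textbf{168}, 92--108 (2017)

\bibitem{OW} S.~O'Rourke, P.~M.~Wood: \emph{Spectra of nearly Hermitian random matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{53}, 1241--1279 (2017)

\bibitem{PS} M.~van der Put, M.~F.~Singer: \emph{Galois theory of linear differential equations}, Springer, Berlin (2003)

\bibitem{ST} M.~Sebastiani, R.~Thom: \emph{Un r\'esultat sur la monodromie}, Invent. Math. \textbf{13}, 90--96 (1971)

\bibitem{Sin} M.~F.~Singer: \emph{Solving homogeneous linear differential equations in terms of second order linear differential equations}, Amer. J. Math. \textbf{107}, 663--696 (1985)

\bibitem{SZ} V.~V.~Sokolov, V.~G.~Zelevinsky: \emph{Dynamics and statistics of unstable quantum states}, Nucl. Phys. A \textbf{504}, 562--588 (1989)

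\bibitem{SFT} H.-J.~Sommers, Y.~V.~Fyodorov, M.~Titov: \emph{S-matrix poles for chaotic quantum systems as eigenvalues of complex symmetric random matrices: from isolated to overlapping resonances}, J. Phys. A \textbf{32}, L77 (1999)

\bibitem{Sri} V.~R.~Srinivasan: \emph{Liouvillian solutions of first order nonlinear differential equations}, J. Pure Appl. Algebra \textbf{221}, 411--421 (2017)

\bibitem{Ull} N.~Ullah: \emph{On a generalized distribution of the poles of the unitary collision matrix}, J. Math. Phys. \textbf{10}, 2099--2103 (1969)

\bibitem{Vas} V.~A.~Vassiliev: \emph{Applied Picard--Lefschetz theory}, Amer. Math. Soc., Providence (2002)

\bibitem{Ver} J.-L.~Verdier: \emph{Stratifications de Whitney et th\'eor\`eme de Bertini--Sard}, Invent. Math. \textbf{36}, 295--312 (1976)

\bibitem{XCR} Z.~Xiao, Z.~Chen, S.~Ryu: \emph{Exact joint eigenvalue densities of non-Hermitian random matrices are Calogero scattering states}, arXiv:2609.00164 (2026)

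\end{thebibliography}
\end{document}
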